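# How many spare dimensions does an isotropic model need for a screening effect?

Claude

*Autonomous unpublished manuscript*

## Abstract

In kriging, a screening effect means that little is lost by discarding distant observations. The standard isotropic counterexamples are either analytic or used in the highest dimension in which they are valid. This work explains that pattern. Say that an isotropic autocovariance function used in $\mathbb R^d$ has $s$ spare dimensions if it is valid in $\mathbb R^{d+s}$. With one spare dimension, screening under vanishing white noise holds at every radius if and only if the spectral tail decays subexponentially. For exact observations, suppose the tail obeys upper and lower power-law scaling bounds. Then one spare dimension gives screening at all but a vanishing fraction of the sites in sequential prediction, uniformly over all designs in a cube and all orderings. Two spare dimensions give screening at a polynomial rate at any given site, provided nearby observations stably determine polynomials of low degree. For tail exponents below 2, one nearby observation suffices. In every dimension, an example shows that "two" cannot be replaced by "one."

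*Keywords:* Kriging; isotropic process; Schoenberg class; irregular design; Vecchia approximation

## 1. Introduction

Let $Z$ be a weakly stationary process on $\mathbb R^d$ with mean 0 and a continuous, nonconstant, isotropic autocovariance function $K$. Write $v(X\mid S)$ for the mean squared error of the best linear predictor of $X$ from the values of $Z$ on $S$. If $N_\epsilon$ is a set of sites near the origin and $U_\epsilon\supset N_\epsilon$ is the full design, an asymptotic screening effect holds when

$$\lim_{\epsilon\downarrow0}\frac{v(Z(0)\mid N_\epsilon)}{v(Z(0)\mid U_\epsilon)}=1.\tag{1}$$

This property underlies both kriging with moving neighborhoods and the likelihood approximation of Vecchia (1988).

Existing sufficient conditions require regularity of the spectral density $f$ and of the design. Stein (2002) treats lattices and regularly varying $f$. Stein (2011) treats certain finite configurations, assuming among other things that for all $R$,

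$$\lim_{|\omega|\to\infty}\ \sup_{|\nu|<R}\left|\frac{f(\omega+\nu)}{f(\omega)}-1\right|=0.\tag{2}$$

See also Bao, et al. (2020) for isotropic models and Porcu, et al. (2020) for compactly supported ones. Schäfer, et al. (2021) and Kang, et al. (2024) obtain very fast screening for Green's functions of elliptic operators of integer order, with boundary conditions and evenly spread sites.

The closest work is Stein (2015). For processes observed with small white noise, it shows that an oscillating spectral density permits better prediction than a smooth one with the same tail area, and it deduces the failure of screening in special cases. Its examples from practice are the triangular model in $\mathbb R$, the spherical model in $\mathbb R^3$ (see also Stein and Handcock, 1989) and the squared exponential. The last is analytic, a property whose drawbacks are studied by Karvonen and Oates (2026). The first two have something else in common: neither is valid in any higher dimension.

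This paper shows that validity in higher dimensions can replace assumptions such as (2). Extra dimensions are known to make $K$ smoother away from the origin (Schoenberg, 1938; Gneiting, 1999). That fact alone cannot give screening, since Stein (2015) has a counterexample that is infinitely differentiable away from the origin. The arguments here use the spectral consequences of extra dimensions, which are described in Section 2.

Section 3 gives the main results. Theorem 1 settles the white noise problem for every model with a spare dimension. Theorems 2 and 3 treat exact observations at irregular sites under a two-sided scaling condition on the spectral tail. The first gives screening at most sites with one spare dimension. The second gives screening at a specified site with two, under a condition on the nearby observations. Section 4 shows that these numbers cannot be reduced, and Section 5 discusses implications and limitations. The theorems are proven in the Appendix.

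Throughout, $B(x,r)$ is a closed ball and $B_r=B(0,r)$. Positive constants $c$ and $C$ may change from line to line, and $\asymp$ means that a ratio lies between two such constants. Fourier transforms are defined by $g(x)=\int e^{i\omega\cdot x}\hat g(\omega)\,d\omega$ and, for a weight function or measure $w$, by $\tilde w(\omega)=\int e^{i\omega\cdot x}w(dx)$.

## 2. Spare dimensions

Suppose $K$ has a spare dimension. Its spectral measure in $\mathbb R^{d+1}$ is a mixture of uniform distributions on spheres (Schoenberg, 1938). Let $G$ be the finite mixing measure on the radii, and let $T(u)=G((u,\infty))$ be its tail. The uniform distribution on the unit sphere of $\mathbb R^{d+1}$ projects to the density

$$\varphi(\omega)=c_d(1-|\omega|^2)^{-1/2}1\{|\omega|<1\}$$

on $\mathbb R^d$. With $\varphi_\lambda=\lambda^{-d}\varphi(\cdot/\lambda)$, the spectral measure of $Z$ is therefore

$$F=G(\{0\})\delta_0+f\,d\omega,\qquad f=f_0,\qquad f_\rho=\int_{(\rho,\infty)}\varphi_\lambda\,G(d\lambda).\tag{3}$$

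Since $cT(2u)\le F(|\omega|>u)\le T(u)$, the tail conditions below can equally be read as conditions on $F$.

The density $f$ can be unbounded and can violate (2) at arbitrarily high frequencies. However, its components cannot oscillate much on average. Write $\Delta_\nu\psi(\omega)=\psi(\omega-\nu)-\psi(\omega)$.

**Lemma 1.** *With $C$ depending only on $d$,*

$$\int|\Delta_\nu\varphi_\lambda|\le C(|\nu|/\lambda)^{1/2},\tag{4}$$

*and, whenever $|\nu|\le s\le|\zeta|/4$,*

$$\int_{B(\zeta,s)}|\Delta_\nu\varphi_\lambda|\le C(|\nu|/s)^{1/2}\int_{B(\zeta,3s)}\varphi_\lambda.\tag{5}$$

To prove this, take $\lambda=1$ by scaling and let $\tau$ be the distance to the unit sphere. Inside the unit ball, $\varphi\asymp\tau^{-1/2}$ and $|\nabla\varphi|\le C\tau^{-3/2}$. Integrating separately over $\tau\le2|\nu|$ and $\tau>2|\nu|$ shows that the integral of $|\Delta_\nu\varphi|$ over any ball of radius $s\ge|\nu|$ is at most $C\min(s,1)^{d-1}|\nu|^{1/2}$. This gives (4).

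For (5), we may assume that $B(\zeta,2s)$ meets the open unit ball, so that $s<1/2$. If $B(\zeta,3s)\subset B_1$, use $|\nabla\varphi|\le C\varphi/s$ on $B(\zeta,2s)$. Otherwise, $B(\zeta,3s)\cap B_1$ has volume at least $cs^d$ and $\tau\le6s$ there. The integral on the right of (5) is then at least $cs^{d-1/2}$, which completes the proof.

For exact observations we will assume that $T$ is positive and that, for some $0<a\le b<\infty$,

$$c\,(u'/u)^a\le\frac{T(u)}{T(u')}\le C\,(u'/u)^b\qquad(1\le u\le u').\tag{6}$$

This is weaker than the condition $T(u)\sim cu^{-\alpha}$ used in Stein (2015). For $0<\alpha<2$, that condition is equivalent to $K(0)-K(x)\sim c'|x|^\alpha$ as $x\to0$ (Bingham, 1972).

One result also uses the bound

$$f(\omega)\le C|\omega|^{-d}T(|\omega|)\qquad\text{for almost all }|\omega|\ge1.\tag{7}$$

Under (6), *this bound is automatic when there are two spare dimensions.* Indeed, the uniform distribution on a sphere in $\mathbb R^{d+2}$ projects to the uniform distribution on a ball in $\mathbb R^d$. Thus $f$ is radially nonincreasing, and $c|\omega|^df(\omega)\le T(|\omega|/2)\le CT(|\omega|)$.

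By (3), the bound (7) also holds if $K$ has a spectral density in $\mathbb R^{d+1}$ that is at most $C|\omega|^{-d-1}T(|\omega|)$ for $|\omega|\ge1$. In particular, it holds for the spherical model in the plane.

## 3. Main results

### 3.1. Observations with white noise

Suppose $Z$ is observed with uncorrelated white noise of spectral density $\epsilon$. The predictor of $Z(0)$ with weight function $w$ has mean squared error

$$\int|1-\tilde w|^2\,dF+\epsilon\int|\tilde w|^2\,d\omega.\tag{8}$$

Let $V_{\epsilon,r}$ be the infimum of (8) over square integrable $w$ supported in $B_r$. With observations on all of $\mathbb R^d$, the infimum is $V_\epsilon=\int\epsilon f/(\epsilon+f)\,d\omega$.

**Theorem 1.** *Suppose $K$ has a spare dimension.*

*(a) There is $C$ depending only on $d$ such that, for all $\epsilon>0$, $r>0$ and $0<\delta\le1$,*

$$V_{\epsilon,r}\le(1+\delta)V_\epsilon+\frac{C\epsilon}{\delta^{4d}r^d}\log^d\left(e+\frac{K(0)r^d}{\epsilon}\right).\tag{9}$$

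*(b) If $u^{-1}\log T(u)\to0$ as $u\to\infty$, then $V_{\epsilon,r}/V_\epsilon\to1$ as $\epsilon\downarrow0$ for every $r>0$. Otherwise,*

$$\lim_{r\downarrow0}\ \limsup_{\epsilon\downarrow0}\ V_{\epsilon,r}/V_\epsilon=\infty.$$

The function $K$ is analytic at the origin exactly when $\limsup u^{-1}\log T(u)<0$. So, among models with a spare dimension for which $u^{-1}\log T(u)$ has a limit in $[-\infty,0]$, the analytic ones are the only exceptions to screening. No finite smoothness is needed: even $T(u)=e^{-u/\log u}$ for large $u$ gives a screening effect.

### 3.2. Exact observations: most sites

Let $x_1,\dots,x_n$ be distinct sites in $[0,1]^d$, in any order. Write $v_j$ for the mean squared error in predicting $Z(x_j)$ from all earlier sites, and $v_j(r)$ for the error when only earlier sites in $B(x_j,r)$ are used.

**Theorem 2.** *Suppose $K$ has a spare dimension and satisfies (6). There is $C$ depending only on $K$ and $d$ such that, for every such ordered design and every $0<r\le1$,*

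$$\frac1n\sum_{j=1}^n\log\frac{v_j(r)}{v_j}\le C\left\{(nr^d)^{-1/(2d)}+\frac{\log(2/r)}{nr^d}\right\}.\tag{10}$$

Each term on the left is nonnegative. Hence, if $nr^d/\log n\to\infty$, then for every $\delta>0$ the fraction of sites with $v_j(r)>(1+\delta)v_j$ tends to 0. The designs may have arbitrary holes and clusters. For Gaussian $Z$, the left side of (10) is twice the Kullback–Leibler divergence per observation between the true law and its Vecchia approximation with radius $r$.

### 3.3. Exact observations: a given site

For a differentiable process, distant observations can matter simply because the nearby ones do not determine its derivatives (Stein, 2011). To exclude this, fix an integer $k>b/2$. We will require that $S$ meets $B_h$ and that

$$\sup_{B_t}|P|\le L\sup_{S\cap B_t}|P|\quad\text{for all }t\in[h,Rh]\text{ and all polynomials }P\text{ of degree}<k.\tag{11}$$

If $b<2$, we can take $k=1$, and the only requirement is one site in $B_h$. In general, Markov's inequality for polynomials gives (11) with $L=2$ whenever every point of $B_{Rh}$ is within $ch$ of $S$, for a small $c$ depending on $k$ and $d$. No separation of the sites is required.

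**Theorem 3.** *Suppose $K$ satisfies (6) and has two spare dimensions or, more generally, has one spare dimension and satisfies (7). There are positive $C$ and $\beta$, depending only on $K,d,k$ and $L$, with the following property. If $R\ge2$, $0<Rh\le1$, and $S$ meets $B_h$ and satisfies (11), then*

$$v(X\mid S\cap B_{Rh})\le(1+CR^{-\beta})\,v(X\mid S\cup B_{Rh}^c)\tag{12}$$

*for every $X$ in the closed linear span of $\{Z(x):x\in B_h\}$.*

Thus even observing the whole exterior of $B_{Rh}$ gains little, simultaneously for point values, block averages and any existing derivatives in $B_h$. The theorem covers the Matérn models, the powered exponential models with exponent below 2, and the spherical model in the plane. It also covers $f=\sum_{j\ge0}2^{-j(d+1)}1_{B_{2^j}}$, which neither is regularly varying nor satisfies (2).

## 4. Counterexamples

Without a spare dimension, Theorem 1 fails for the triangular model (Stein, 2015, Section 3.1). For an example in every $d$, put $F$ on countably many spheres of $\mathbb R^d$. Then $V_\epsilon=0<V_{\epsilon,r}$, however slowly the tail decays.

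Theorem 2 also needs its spare dimension. On the line, $K(x)=\sum_jj^{-2}\cos(4\pi jx)$ has spectral tail of order $1/u$ and period $1/2$. The sites $0$ and $1/2$ make the left side of (10) infinite for $r<1/2$.

The need for a second spare dimension in Theorem 3 is less apparent.

**Theorem 4.** *For every $d\ge1$ and $\eta>0$, there is a $K$ with a spare dimension and $T(u)\asymp1/u$ for $u\ge1$ that has the following property. There are closed sets $S_i$ with $\sup_x\operatorname{dist}(x,S_i)\to0$ and $v(Z(0)\mid S_i)>0$ such that*

$$v(Z(0)\mid S_i\cup B_r^c)\le\eta\,v(Z(0)\mid S_i)\qquad\text{for all }i\text{ and all }r<\infty.\tag{13}$$

Here $b=1$, so (11) holds with $k=1$ and $h=\operatorname{dist}(0,S_i)$. Theorems 1 and 2 give screening for this model, yet (12) fails. The sets $S_i$ are unions of concentric spheres. Since the error given any set is the infimum of the errors given its finite subsets, (1) also fails for finite designs.

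## 5. Discussion

Stein (2015) advises caution with models that lack a screening effect. For isotropic models, the results here give a check that needs only the dimensions in which $K$ is valid and the decay of its spectral tail. They also suggest why screening is so often seen in practice. A planar survey of a medium that is isotropic in three dimensions always has a spare dimension, and many popular families are valid in all dimensions.

The exponents in (9), (10) and (12) are not claimed to be optimal. In particular, (10) controls the divergence per observation, whereas Kang, et al. (2024) control the total divergence for their narrower class of models and designs. The proofs use the fact that $\mathbb R^d$ is a flat subset of $\mathbb R^{d+1}$, so they do not cover curved surfaces such as the globe with chordal distance. Separable and general space-time models are also outside their scope.

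## Appendix A. Proofs

**Proof of Theorem 1(a).** The constants $c$ and $C$ in the proof of Theorem 1 depend only on $d$. Put

$$\Lambda=\log(e+K(0)r^d/\epsilon),\qquad \ell=\lceil\Lambda\rceil+1,\qquad t=r/(2\ell\sqrt d).$$

Let $\kappa$ be the probability density proportional to $\prod_i\{\sin(t\nu_i)/(t\nu_i)\}^{2\ell}$. Its transform is supported in $B_r$. We have $\int(\sin y/y)^{2\ell}dy\ge c\ell^{-1/2}$ and $\int_{|y|>e}(1+|y|)|y|^{-2\ell}dy\le Ce^{-2\ell}$. Hence, with $D=e\sqrt d/t\le C\Lambda/r$,

$$\int_{|\nu|>D}\kappa\le Ce^{-\Lambda},\qquad\int|\nu|\kappa\le CD.\tag{A.1}$$

Define $\underline f(u)=c_d\int_{(u,\infty)}\lambda^{-d}G(d\lambda)$. It is nonincreasing and right continuous, and $f(\omega)\ge\underline f(|\omega|)$. Also $\int\underline f(\max(u,|\omega|))\,d\omega=c_d|B_1|T(u)$. The formula for $V_\epsilon$ therefore gives

$$V_\epsilon\ge c\delta T(u)\ \text{ if }\underline f(u)\le\epsilon/\delta,\qquad V_\epsilon\ge c\epsilon u^d\ \text{ if }f\ge\epsilon\text{ a.e. on }B_u.\tag{A.2}$$

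Let $U_0=\inf\{u>0:\underline f(u)\le\epsilon/\delta\}$ and $U=\max(U_0,D/\delta^4)$. Set $\psi=1$ on $B_{U+D}$ and $\psi=f/(\epsilon+f)$ elsewhere. The weight function with $\tilde w=\psi*\kappa$ is supported in $B_r$, so Jensen's inequality in (8) gives

$$V_{\epsilon,r}\le\int(1-\psi)^2(F*\kappa)+\epsilon\int\psi^2.$$

The measure $F-f_U\,d\omega$ is supported in $B_U$. By (A.1), it contributes at most $CK(0)e^{-\Lambda}\le C\epsilon r^{-d}$ to the first integral. By (4), (A.1) and (A.2),

$$\int|f_U*\kappa-f_U|\le C(D/U)^{1/2}T(U)\le C\delta^2T(U)\le C\delta V_\epsilon.$$

Since $f_U\le f$, we obtain

$$V_{\epsilon,r}\le(1+C\delta)V_\epsilon+C\epsilon r^{-d}+\int_{B_{U+D}}\frac{\epsilon^2}{\epsilon+f}.$$

If $U=D/\delta^4$, the last integral is at most $C\epsilon(D/\delta^4)^d$. Otherwise $U=U_0$ and $f\ge\epsilon/\delta$ in the interior of $B_U$. The integral is then at most $C(\delta+\delta^4)\epsilon U^d\le C\delta V_\epsilon$ by (A.2). Replacing $\delta$ by a small multiple of $\delta$ gives (9). ∎

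**Proof of Theorem 1(b).** By (A.2) with $\delta=1$, we have $V_\epsilon\ge c\min\{\epsilon u^d,T(u)\}$ for every $u$. If $\log T(u)=o(u)$, take $u=M\log(1/\epsilon)$ with $M$ arbitrarily large. Then $T(u)=\epsilon^{o(1)}$, and it follows that $V_\epsilon/\{\epsilon\log^d(1/\epsilon)\}\to\infty$. Now (9) gives the first assertion.

Suppose instead that $\log T(u)$ is not $o(u)$. There is then a sequence of pairs $(u,\ell)$ with $\ell\to\infty$, $T(u)>0$ and $T(2u)\le e^{-\ell}T(u)$, of one of two kinds.

- If $T$ eventually vanishes, fix $u$ with $T(u)>0=T(2u)$.
- If $T$ is positive, we can take $u\to\infty$ and $\ell=\theta u$ for some $\theta>0$. For otherwise $\log\{T(u)/T(2u)\}=o(u)$, and dyadic summation would give $\log T(u)=o(u)$.

Along this sequence put $\epsilon=u^{-d}T(u)e^{-\ell}$, which tends to 0. Then

$$V_\epsilon\le\epsilon|B_{2u}|+T(2u)\le C\epsilon u^d,\qquad f\ge c\epsilon e^\ell\ \text{ on }B_u.$$

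Let $g\in L^2$ be real, with $g(0)=1$ and $\hat g$ supported in $B_u$. For any $w$ supported in $B_r$, we have $1=\int(1-\tilde w)\hat g+\int wg$. The Cauchy–Schwarz inequality and (8) yield

$$\frac{\epsilon}{V_{\epsilon,r}}\le C\left(e^{-\ell}\int g^2+\int_{B_r}g^2\right).\tag{A.3}$$

Fix $M\ge1$ and choose an odd integer $N\in[Mur,Mur+2]$. Take $g(x)=\prod_i\gamma(x_i)$, where

$$\gamma(z)=\frac{\sin\{N\arcsin(z/r)\}}{Nz/r}\left(\frac{\sin y}{y}\right)^N,\qquad y=\frac{uz}{N\sqrt d}.$$

Up to sign, the first numerator is the Chebyshev polynomial of degree $N$ in $z/r$. Thus $\gamma$ is entire of exponential type $u/\sqrt d$, and $\gamma(0)=1$. For $|z|\le r$, we have $|\gamma(z)|\le\min\{1,r/(N|z|)\}$. For $|z|>r$, the polynomial is bounded by $(2|z|/r)^N$, so

$$|\gamma(z)|\le\frac r{N|z|}\left(\frac{2N\sqrt d}{ur}\right)^N.$$

By the Paley–Wiener theorem, $g$ is admissible in (A.3), which gives

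$$\frac{\epsilon}{V_{\epsilon,r}}\le C(r/N)^d\left\{1+e^{-\ell}\left(\frac{2N\sqrt d}{ur}\right)^{2dN}\right\}.$$

The expression in braces tends to 1 if $u$ is fixed. It also does so when $u\to\infty$, provided $2dMr\log(3M\sqrt d)<\theta$. Hence $\limsup_{\epsilon\downarrow0}V_{\epsilon,r}/V_\epsilon\ge cM^d$ for all sufficiently small $r$. Since $M$ is arbitrary, the proof is complete. ∎

**Preliminaries for Theorems 2 and 3.** Assume (6) and fix an integer $k>b/2$. Constants may now depend on $K,d,k$ and $L$. Put

$$m(u)=u^{-d}T(u),\qquad m_\rho(\omega)=m(\max(\rho,|\omega|)).$$

Fix a smooth $\chi$ that equals 1 on $B_1$ and vanishes for $|x|\ge2$, and write $\chi_t=\chi(\cdot/t)$. From now on, $\kappa$ is a fixed even Schwartz probability density with $\kappa(0)>0$ and $\tilde\kappa$ supported in $B_{1/(4k+4)}$. Write $\kappa_\rho=\rho^{-d}\kappa(\cdot/\rho)$.

**Lemma 2.** *For $\rho\ge1$ the following hold.*

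*(a) $f_\rho\ge cm_\rho$, and $m_\rho(\xi)\le C(1+|\omega-\xi|/\rho)^{b+d}m_\rho(\omega)$ for all $\omega,\xi$.*

*(b) $\int_{B_\rho}|\omega|^{2j}dF\le C\rho^{2j}T(\rho)$ for $j\ge k$.*

*(c) If $\int|\nabla^j\psi|^2\le A\rho^{2j-d}$ for $0\le j\le k+d$, then $\int|\hat\psi|^2/m_\rho\le CA/T(\rho)$.*

*Proof.* By (6), there is $A_0$ with $T(A_0u)\le T(u)/2$ for $u\ge1$. Restricting (3) to $u<\lambda\le A_0u$, with $u=\max(\rho,|\omega|)$, gives $f_\rho\ge cm_\rho$. The second part of (a) follows from the upper bound in (6).

For (b), it suffices to take $j=k$. The integral is at most $K(0)+2k\int_1^\rho u^{2k-1}T(u)\,du$. Now use $K(0)\le CT(1)$, $T(u)\le C(\rho/u)^bT(\rho)$ and $b<2k$.

Part (c) follows from (a) with $\xi=0$ and Plancherel's theorem. ∎

**Proof of Theorem 2.** Put $t=r/(2\sqrt d)$ and $\rho=1/t$. Primes will mark prediction errors for the process with spectral density $f_\rho$. These never exceed the corresponding errors for $Z$.

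Partition space into cubes $Q$ of side $t$, and let $Q^*$ be the concentric closed cube of side $3t$. Write $v_j[Q^*]$ for the error using the earlier sites in $Q^*$. If $x_j\in Q$, then $B(x_j,t)\subset Q^*\subset B(x_j,r)$, so

$$\log\frac{v_j(r)}{v_j}\le\log\frac{v_j'(t)}{v_j'}+\log\frac{v_j[Q^*]}{v_j'[Q^*]}.\tag{A.4}$$

We bound the sums of the two terms separately.

Let $\Sigma$ be the covariance matrix under $f_\rho$ at any subset of the sites, and let $y$ be the vector of values there of a smooth, compactly supported $\psi$. The Cauchy–Schwarz inequality gives $y^*\Sigma^{-1}y\le\int|\hat\psi|^2/f_\rho$. For any $u\ge\rho$ we have $f_\rho\ge f_u$, so Lemma 2 gives

$$y^*\Sigma^{-1}y\le\frac{CA}{T(u)}\quad\text{if }\int|\nabla^j\psi|^2\le Au^{2j-d}\text{ for }0\le j\le k+d.\tag{A.5}$$

Bounding such quadratic forms by test functions is a familiar device; see, for example, Avron, et al. (2017).

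*The first term.* Use all $n$ sites, and let $\Sigma^\dagger$ be their covariance matrix under $f_\rho*\kappa_\rho$. This is a tapered covariance in the sense of Furrer, et al. (2006). Let $(c_i)_{i\le j}$, with $c_j=1$, be the coefficients of the $j$th sequential prediction error under this tapered model.

The coefficients $c_i\tilde\kappa_\rho(x_i-x_j)$ define a prediction error that uses only sites in $B(x_j,t)$. Its transfer function, centered at $x_j$, is the convolution of the original one with $\kappa_\rho$. By Jensen's inequality, its variance under $f_\rho$ is at most the variance of the original error under $f_\rho*\kappa_\rho$. Therefore $\prod_jv_j'(t)\le\det\Sigma^\dagger$. Concavity of $\log\det$ now gives

$$\sum_j\log\frac{v_j'(t)}{v_j'}\le\operatorname{tr}\{\Sigma^{-1}(\Sigma^\dagger-\Sigma)\}=\int W\,(f_\rho*\kappa_\rho-f_\rho),\tag{A.6}$$

where $W(\omega)=e_\omega^*\Sigma^{-1}e_\omega$ and $e_\omega=(e^{i\omega\cdot x_j})_j$.

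To bound $W$, put $u=\max(\rho,|\omega|)$. Take a smooth partition of unity formed by the integer translates of one compactly supported function, rescaled by $1/u$. At most $C\min(n,u^d)$ of its members are nonzero at some site. Let $\psi$ be their sum multiplied by $e^{i\omega\cdot x}$. Then (A.5) gives

$$W(\omega)\le C\min(n,u^d)/T(u).$$

Since $\Delta_\nu\varphi_\lambda$ is supported in $B_{\lambda+|\nu|}$, (4) and (6) show that for $\lambda>\rho$,

$$\int W|\Delta_\nu\varphi_\lambda|\le C\,\frac{\min(n,\lambda^d)}{T(\lambda)}\left(1+\frac{|\nu|}\rho\right)^{b+d}\left(\frac{|\nu|}\lambda\right)^{1/2}.$$

Integrate against $\kappa_\rho(\nu)$, and then against $G$ on the intervals $(2^i\rho,2^{i+1}\rho]$, each of which has mass at most $T(2^i\rho)$. By (6), the right side of (A.6) is at most

$$C\sum_{i\ge0}\min\{n,(2^i\rho)^d\}\,2^{-i/2}\le Cn^{1-1/(2d)}\rho^{1/2}.\tag{A.7}$$

*The second term.* Fix $Q$, with center $z$, and now use only the sites in $Q^*$. The ratios $v_j[Q^*]/v_j'[Q^*]$ are at least 1, so we may extend the sum over $x_j\in Q$ to $x_j\in Q^*$. The extended sum equals $\log\det(\Sigma+\Sigma_0)-\log\det\Sigma$. Here $\Sigma_0=\int e_\omega e_\omega^*\,dF_0$, and $F_0=F-f_\rho\,d\omega$ is supported in $B_\rho$.

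Write $e^{i\omega\cdot(x-z)}=P_\omega(x)+E_\omega(x)$, where $P_\omega$ is the Taylor polynomial at $z$ of degree less than $k$. Identify these functions with their vectors of values. Then, in the positive semidefinite order,

$$\Sigma_0\le2\Sigma_P+2\Sigma_E,\qquad\Sigma_P=\int P_\omega P_\omega^*\,dF_0,\qquad\Sigma_E=\int E_\omega E_\omega^*\,dF_0.$$

For $|\omega|\le\rho$, we have on $B(z,2r)$ the bounds $|\nabla^jP_\omega|\le C\rho^j$ and $|\nabla^jE_\omega|\le C(|\omega|/\rho)^k\rho^j$. Multiply both functions by $\chi_r(\cdot-z)$ and apply (A.5) with $u=\rho$. Together with (6) and Lemma 2(b), this gives

$$\operatorname{tr}(\Sigma^{-1}\Sigma_P)\le CK(0)/T(\rho)\le C\rho^b,\qquad\operatorname{tr}(\Sigma^{-1}\Sigma_E)\le C.$$

Since $\Sigma_P$ has rank at most $k^d$, the extended sum is at most

$$\log\det(I+2\Sigma^{-1}\Sigma_P)+2\operatorname{tr}(\Sigma^{-1}\Sigma_E)\le C\log(2/r).$$

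At most $Cr^{-d}$ cubes contain sites. Combining this with (A.4) and (A.7) proves (10). ∎

**A dual formula.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$. It consists of the real functions $g(x)=\int e^{i\omega\cdot x}a_g(\omega)\,dF$ with $\|g\|^2=\int|a_g|^2dF<\infty$. If $\hat g$ is a function with $\int|\hat g|^2/f<\infty$, this last integral is $\|g\|^2$.

Each $X$ in the closed span of $Z$ defines a bounded functional $X(g)$ on $\mathcal H$, with $Z(x)$ corresponding to evaluation at $x$. Let $\mathcal H_S$ be the subspace of functions vanishing on $S$. The projection theorem gives

$$v(X\mid S)=\sup\{X(g)^2:g\in\mathcal H_S,\ \|g\|\le1\}.\tag{A.8}$$

The next two lemmas assume (6) and (7). The first says that cutoffs are bounded on functions that vanish at enough sites. The second says that functions supported at very different distances from 0 are nearly orthogonal.

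**Lemma 3.** *Let $0<t\le1$ and $\rho=1/t$. Suppose a nonempty $E\subset B_{2t}$ satisfies $\sup_{B_t}|P|\le L\sup_E|P|$ for all polynomials of degree less than $k$. Then for $g\in\mathcal H_E$,*

$$c\|\chi_tg\|^2\le\int|\widehat{\chi_tg}|^2/m_\rho\le C\|g\|^2.$$

*Proof.* The first inequality follows from Lemma 2(a). For the second, take $\|g\|=1$. Write $g=g_{\rm lo}+g_{\rm hi}$, using the frequencies in $B_\rho$ and in its complement.

By (7), $\int|\hat g_{\rm hi}|^2/m_\rho\le C$. Convolution with $\hat\chi_t$ is uniformly bounded on $L^2(1/m_\rho)$, by Lemma 2(a) and Young's inequality. This handles $\chi_tg_{\rm hi}$.

By the Cauchy–Schwarz inequality and Lemma 2(b), $|g_{\rm hi}|\le T(\rho)^{1/2}$ and

$$|\nabla^jg_{\rm lo}|\le C\rho^jT(\rho)^{1/2}\tag{A.9}$$

for $k\le j\le k+d$. Let $P$ be the Taylor polynomial of $g_{\rm lo}$ at 0 of degree less than $k$. Then $|g-P|\le CT(\rho)^{1/2}$ on $B_{2t}$. Since $g$ vanishes on $E$, it follows that $|P|\le CT(\rho)^{1/2}$ on $B_t$. By equivalence of norms on polynomials, (A.9) therefore holds on $B_{2t}$ for $0\le j<k$ as well. Lemma 2(c) now handles $\chi_tg_{\rm lo}$. ∎

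**Lemma 4.** *Let $M\ge2$ and $0<Mt\le1$. If $g\in\mathcal H$ vanishes outside $B_t$ and $g'\in\mathcal H$ vanishes on $B_{Mt}$, then*

$$|\langle g,g'\rangle|\le CM^{-1/4}\|g\|\,\|g'\|.$$

*Proof.* Put $\rho=1/t$ and $\sigma=\rho/M\ge1$. Let $p=1/f$, with $p(0)=0$, and define

$$q(\omega)=\{1-\kappa(\omega/\sigma)/\kappa(0)\}^k\,(p*\kappa_\sigma)(\omega).$$

Then $q$ is the transform of a distribution supported in $B_{Mt/4}$. By Lemma 2(a), each of $p$, $p*\kappa_\sigma$ and $|q|$ is at most $C/m_\sigma\le C/m_\rho$. We claim that for every $\xi$,

$$\int_{B(\xi,\rho)}(p-q)^2\,dF\le CM^{-1/2}\rho^d/m_\rho(\xi).\tag{A.10}$$

On $B_\sigma$, we have $|q|\le C(|\omega|/\sigma)^k/m(\sigma)$. Lemma 2(b) therefore gives $\int_{B_\sigma}(p^2+q^2)\,dF\le C\sigma^d/m(\sigma)$. Outside $B_\sigma$, (7) gives

$$(p-q)^2f\le C|p-q|\le C|p-p*\kappa_\sigma|+C\kappa(\omega/\sigma)/m_\sigma(\omega).$$

The last term also has integral at most $C\sigma^d/m(\sigma)$. Since $\sigma^d/m(\sigma)\le M^{-d}\rho^d/m_\rho(\xi)$, it remains to bound the integral of $|p-p*\kappa_\sigma|$ over $B(\xi,\rho)$.

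If $\max(1,|\nu|)\le s\le|\zeta|/4$, then $f\asymp m(|\zeta|)$ a.e. on $B(\zeta,3s)$. Integrating (5) against $G$ gives

$$\int_{B(\zeta,s)}|\Delta_\nu p|\le C|\nu|^{1/2}s^{d-1/2}/m(|\zeta|).\tag{A.11}$$

We deduce that for $|\nu|\le\rho$,

$$\int_{B(\xi,\rho)}|\Delta_\nu p|\le C\left(\frac{1+|\nu|}\rho\right)^{1/2}\frac{\rho^d}{m_\rho(\xi)}.\tag{A.12}$$

If $|\xi|\ge4\rho$, this follows from (A.11) with $\zeta=\xi$ and $s=\rho$. Otherwise, cover $\{4(1+|\nu|)\le|\omega|\le5\rho\}$ by balls $B(\zeta,|\zeta|/4)$ centered in that set, with boundedly many in each dyadic range of $|\zeta|$, and sum (A.11). The rest of $B(\xi,\rho)$ has volume at most $C(1+|\nu|)^d$, and $|\Delta_\nu p|\le C/m(\rho)$ there. This proves (A.12).

For $|\nu|>\rho$, Lemma 2(a) bounds the left side of (A.12) by $C(|\nu|/\rho)^{b+d}\rho^d/m_\rho(\xi)$. Integrating these two bounds against $\kappa_\sigma$, and using $\sigma\ge1$, proves (A.10).

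Now $g=\chi_tg$, so $|\hat g|^2\le C\,|\hat\chi_t|*|\hat g|^2$. By (A.10), Lemma 2(a) and the rapid decay of $\hat\chi$,

$$\int|\hat g|^2(p-q)^2\,dF\le CM^{-1/2}\int|\hat g|^2/m_\rho\le CM^{-1/2}\|g\|^2.\tag{A.13}$$

The last step is Lemma 3 with $E=B_{2t}\setminus B_t$. Since $a_g=\hat gp$, it follows that $\hat gq\in L^2(F)$.

Moreover, $\hat gq$ is the transform of a distribution supported in $B_{3Mt/4}$, and $g'$ vanishes on $B_{Mt}$. Mollifying this distribution and using dominated convergence gives $\int\hat gq\,\overline{a_{g'}}\,dF=0$. Thus $\langle g,g'\rangle=\int\hat g(p-q)\overline{a_{g'}}\,dF$, and (A.13) completes the proof. ∎

**Proof of Theorem 3.** We combine the lemmas by using exponential weights in the manner of Agmon (1982), here on a logarithmic distance scale. Related decompositions are used for differential operators by Kornhuber and Yserentant (2016) and Schäfer, et al. (2021).

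Replace $S$ by $S\cap B_{Rh}$, and put $v=v(X\mid S)$, which we may assume is positive. Let $g\in\mathcal H_S$ represent the functional $X$ on $\mathcal H_S$. By (A.8), $X(g)=\|g\|^2=v$. Put $J=\lfloor\log_2R\rfloor$ and $t_j=2^jh$, and define a partition of unity by

$$\phi_0=\chi_{t_0},\qquad\phi_j=\chi_{t_j}-\chi_{t_{j-1}}\quad(0<j<J),\qquad\phi_J=1-\chi_{t_{J-1}}.$$

By (11) and Lemma 3, multiplication by $\phi_j$ is uniformly bounded on $\mathcal H_S$. Write $g_j=\phi_jg$ and $a_j=\|g_j\|$. The function $g_j$ vanishes on $B_{t_{j-1}}$ if $j\ge1$, and outside $B_{t_{j+1}}$ if $j<J$. Lemma 4 for $|i-l|\ge3$, and the Cauchy–Schwarz inequality otherwise, give

$$|\langle g_i,g_l\rangle|\le C2^{-|i-l|/4}a_ia_l.\tag{A.14}$$

For $j\ge1$, $g_j$ vanishes on $B_h$, so $\langle g,g_j\rangle=X(g_j)=0$. Hence $\langle g,g_0\rangle=v$, and for any real $\theta_0,\dots,\theta_J$,

$$\Big\|\sum_i\theta_ig_i\Big\|^2=\theta_0^2v-\frac12\sum_{i,l}(\theta_i-\theta_l)^2\langle g_i,g_l\rangle.\tag{A.15}$$

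Fix $j$ and $0<\eta\le1/10$, and take $\theta_i=\exp\{-\eta\max(|i-j|-1,0)\}$. Then

$$(\theta_i-\theta_l)^2\le\eta^2(i-l)^2e^{\eta|i-l|}\theta_i\theta_l.$$

Also $g_j=\phi_j\sum_i\theta_ig_i$, because $\phi_j\phi_i=0$ for $|i-j|\ge2$. Since $1/10<(\log2)/4$, (A.14) and (A.15) yield, with $C$ independent of $\eta$,

$$a_j^2\le Ce^{-2\eta j}v+C\eta^2\sum_ie^{-2\eta|i-j|}a_i^2.$$

Let $A=\max_je^{\eta j}a_j^2$, which is finite. Multiplying by $e^{\eta j}$ and summing a geometric series gives $A\le Cv+C\eta A$. Fix $\eta$ so small that $C\eta\le1/2$. Then $a_J^2\le CR^{-\beta}v$ with $\beta=\eta/\log2$.

Finally, $g-g_J$ vanishes on $S\cup B_{Rh}^c$. It satisfies $X(g-g_J)=v$ and $\|g-g_J\|^2=v+a_J^2$. By (A.8),

$$v(X\mid S\cup B_{Rh}^c)\ge\frac{v^2}{v+a_J^2}\ge\frac v{1+CR^{-\beta}}.\qquad∎$$

**Proof of Theorem 4.** The construction uses a sampling set of critical density, in the spirit of the classical examples for nonharmonic Fourier series (Levinson, 1940). The facts about Bessel functions used below are in Watson (1944). Put $\nu=d/2-5/8$ and

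$$\gamma(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z).$$

This function is even and entire, with $\gamma(0)=1$. Its zeros $\pm z_n$ are real and simple, with $z_n=\pi n+O(1)$, $z_{n+1}-z_n\to\pi$ and $|\gamma'(z_n)|\asymp n^{-\nu-1/2}$. By Sonine's integral, the transform of $g(x)=\gamma(|x|)$ is a multiple of $(1-|\omega|^2)^{-5/8}1\{|\omega|<1\}$. Consequently,

$$C_0=\int_{|\omega|<1}\hat g^2/\varphi=C\int_{|\omega|<1}(1-|\omega|^2)^{-3/4}d\omega<\infty.\tag{A.16}$$

Let $\sigma_n$ be the uniform probability measure on $\{|x|=z_n\}$. Define a locally finite, tempered signed measure by

$$\mu=\delta_0+\sum_{n\ge1}w_n\sigma_n,\qquad w_n=\frac2{z_n\gamma'(z_n)}.$$

We need two properties of its transform.

First, $\tilde\mu$ vanishes in the open unit ball. To see this, let $\hat\psi$ be smooth and compactly supported there, and let $H(z)$ be the average of $\psi(ze)$ over unit vectors $e$. Then $H$ is even and entire, with $|H(z)|\le C_N(1+|z|)^{-N}e^{|\operatorname{Im}z|}$ for every $N$. On the large circles $|z|=(n+\nu/2+1/4)\pi$, Hankel's asymptotic formula gives $|\gamma(z)|\ge c|z|^{-\nu-1/2}e^{|\operatorname{Im}z|}$. The residues of $H(z)/\{z\gamma(z)\}$ therefore sum to zero. That is,

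$$\int\psi\,d\mu=H(0)+\sum_nw_nH(z_n)=0.$$

Second, for $u=|\omega|\ge1/2$,

$$\tilde\sigma_n(\omega)=C(z_nu)^{-(d-1)/2}\left[\cos\{z_nu-(d-1)\pi/4\}+O(1/n)\right],$$

and $|w_n|z_n^{-(d-1)/2}\asymp n^{-5/8}$. The remainders are thus absolutely summable, and the main terms have square summable coefficients. For separated real frequencies, $\int_I|\sum c_ne^{iz_nu}|^2du\le C\sum|c_n|^2$ on every unit interval $I$ (Ingham, 1936). It follows from both properties that $\tilde\mu$ is a function satisfying $\int_{B_u}|\tilde\mu|^2\le Cu^d$ for $u\ge1$.

Put $\Theta(\lambda)=\int|\tilde\mu|^2\varphi_\lambda$, so that $\Theta(\lambda)=0$ for $\lambda\le1$. Direct integration gives $u^{-1}\int_u^{2u}\varphi_\lambda\,d\lambda\le Cu^{-d}1_{B_{2u}}$. Hence, for some $C_1$ depending only on $d$,

$$u^{-1}\int_u^{2u}\Theta(\lambda)\,d\lambda\le C_1\qquad(u\ge1).$$

Fix $q\ge4$. By this averaging bound, we can successively choose $\lambda_j\in[q^j,2q^j]$ for $j\ge1$ so that

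$$\sum_{i<j}2^{i-j}\Theta(\lambda_j/\lambda_i)\le C_1.\tag{A.17}$$

Take $G=\sum_jq^{-j}\delta_{\lambda_j}$, for which $T(u)\asymp1/u$. Let $S_i=\bigcup_n\{x:\lambda_i|x|=z_n\}$. Every point is within $C/\lambda_i$ of $S_i$.

The function $g(\lambda_ix)$ vanishes on $S_i$ and equals 1 at the origin. Since $f\ge q^{-i}\varphi_{\lambda_i}$, (A.16) shows that its squared norm is at most $C_0q^i$. By (A.8),

$$v(Z(0)\mid S_i)\ge q^{-i}/C_0.$$

On the other hand, suppose $\psi\in\mathcal H$ vanishes on $S_i\cup B_r^c$. It is continuous and compactly supported, and $\psi(0)=\int\psi(x/\lambda_i)\,\mu(dx)$. Mollify $\psi$, apply Parseval's identity and the Cauchy–Schwarz inequality, and pass to the limit. Together with (A.17), this gives

$$\psi(0)^2\le\|\psi\|^2\int|\tilde\mu(\omega/\lambda_i)|^2f(\omega)\,d\omega=\|\psi\|^2\sum_{j>i}q^{-j}\Theta(\lambda_j/\lambda_i)\le4C_1q^{-i-1}\|\psi\|^2.$$

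By (A.8), $v(Z(0)\mid S_i\cup B_r^c)\le4C_1q^{-i-1}$. Neither $C_0$ nor $C_1$ depends on $q$, so (13) holds once $q\ge4C_0C_1/\eta$. ∎
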